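\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\clu}{\mathrm{clu}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Model Reduction by Clustering of Semistable Diffusion Systems\\ with Trace Class Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy is lost when a diffusion is reduced to a finite network by clustering. The systems considered are self-adjoint, positivity preserving and conservative, with a one-dimensional kernel and a trace class semistability Gramian. They include all finite connected undirected networks and the heat equation on an interval. For identity input and output operators, we show that every partition carries a network whose $\mathcal H_2$-error is at most twice the value given by the Gramian formula for invariant reductions, with no commutativity assumption. For the same operators, the least squared error with $k\ge r$ clusters is at most $4k/(k-r+1)$ times that of the best unstructured model of order $r$, and this factor is sharp up to a constant. For arbitrary inputs and outputs, we show that $4\tr(I-\tau A)^{-1}$ clusters suffice to approximate the semigroup generated by $A$ to within $13\sqrt{\tau/t}$ in operator norm at every time $t$. No faster decaying function of the spectrum can replace this count.
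\end{abstract}

\section{Introduction}

This article concerns the price of preserving structure in model reduction. Heat conduction and consensus dynamics are semistable: the state converges to an equilibrium determined by a conserved quantity. Truncating the eigenfunction expansion of such a system gives an accurate model, but not in general one that describes an exchange of heat between compartments. Clustering does give such a model, but the range of its projection is rarely invariant, and this makes its error hard to predict. We ask how the two compare.

Ziemann and Zhou \cite{ZZ}, building on \cite{CKS}, express the $\mathcal H_2$-error as a trace of the semistability Gramian when the projection intertwines the full and reduced generators. They name the removal of this commutativity assumption as a direction for further work. For clusterings the assumption means that the partition is almost equitable. Error formulas for that case appear in \cite{MTC,JMGBT}, and \cite{JMGBT} treats other partitions by perturbation. Clusters have been selected by means of Gramians \cite{BSJ,CKS} and by $k$-means \cite{BGM}, and reduced edge weights have been optimized numerically \cite{SA}; see the survey \cite{CST}. For finite Markov chains, Avena et al.\ \cite{ACGM} obtain approximate intertwinings from random spanning forests. Fornace and Lindsey \cite{FL} bound the error of a reduced chain with overlapping memberships by a Nystr\"om error, times a factor that grows linearly with the number of retained states. To our knowledge, none of these works bounds the error of a clustered network by a universal multiple of the optimal unstructured error.

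Our contribution is such a bound, for self-adjoint diffusions with trace class Gramian. For identity input and output operators, the formula of \cite{ZZ} is correct to within a factor two for every partition, once the conductances are suitably chosen (Theorem \ref{thm:any}). Moreover, $2r$ clusters achieve at most eight times the least squared error of any model of order $r$ (Theorem \ref{thm:main}). For general inputs and outputs, Theorems \ref{thm:uniform} and \ref{thm:lower} identify the function of the spectrum that governs the worst-case number of clusters. No constant in these theorems depends on the size or geometry of the system or on its spectral gap.

\section{Problem Setting}

Let $(M,m)$ be a finite measure space such that the real space $X=L^2(M,m)$ is separable. We consider
\begin{align}
\dot x=Ax+Bu,\qquad y=Cx, \tag{$\Sigma$}
\end{align}
where $B$ and $C$ are bounded and $A=-L$ generates a $C_0$-semigroup $S(t)$ on $X$.

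\begin{definition}\label{def:diff}
We call $\Sigma$ a \emph{diffusion system with trace class Gramian} if $A$ is self-adjoint, $S(t)$ preserves nonnegativity, $S(t)1=1$, and $L$ has an orthonormal eigenbasis $(\phi_j)$ whose eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ satisfy $\sum_{j\ge1}1/\lambda_j<\infty$.
\end{definition}

This is assumed throughout. We write $\kappa_j=1/\lambda_j$ for $j\geq1$, with $\kappa_j=0$ if $j\ge\dim X$. The limit $S_\infty$ of $S(t)$ is the orthogonal projection onto the constants. By $P_\infty$ we always mean the semistability Gramian for $B=I$,
\[
P_\infty=\int_0^\infty (S(t)-S_\infty)^2\,dt=\tfrac12L^+,
\]
where $L^+$ is the pseudoinverse. The summability condition says that $\tr P_\infty<\infty$.

A \emph{network} is the case of a finite set $M$ with masses $m_x>0$. Then $(Lf)(x)=m_x^{-1}\sum_yc_{xy}(f(x)-f(y))$, where the conductances $c_{xy}=c_{yx}\ge0$ form a connected graph. In matrix form $L=\mathsf M^{-1}\mathsf L$, with $\mathsf M$ the diagonal mass matrix and $\mathsf L$ the graph Laplacian. The \emph{walk} on a network is the Markov chain generated by $-L$.

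\begin{definition}
A \emph{clustered model} consists of a partition of $M$ into sets $M_1,\dots,M_k$ of positive measure and a network on $\{1,\dots,k\}$ with masses $\hat m_a=m(M_a)$. Let $\hat A=-\hat L$ be its generator, put $\sigma v=\sum_av_a1_{M_a}$, and let $\pi=\sigma^*$ be averaging over the clusters. The reduced system is
\begin{align}
\dot v=\hat Av+\pi Bu,\qquad \hat y=C\sigma v. \tag{$\hat\Sigma$}
\end{align}
\end{definition}

Such a model is again positive, conservative and semistable. We require neither $\hat A\pi=\pi A$ nor $\hat A=\pi A\sigma$, and any two clusters may be joined by an edge. With $\hat S(t)=e^{t\hat A}$, put
\[
\Pi=\sigma\pi,\qquad E(t)=S(t)-\sigma\hat S(t)\pi,\qquad
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2=\int_0^\infty\|CE(t)B\|_{\HS}^2\,dt,
\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. For $B=C=I$, let $\clu_k$ be the infimum of the squared $\mathcal H_2$-error over clustered models with at most $k$ clusters. Let $\opt_r$ be its infimum over all linear systems $(\hat A,\hat B,\hat C)$ of order at most $r$.

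\section{Kron Reduction}

Our conductances come from Kron reduction \cite{DB} onto one point per cluster, so we first make sense of point values. The next two lemmas adapt standard facts on resistance forms \cite{Kig}.

Let $\En(f,g)=\langle L^{1/2}f,L^{1/2}g\rangle$ and $\En(f)=\En(f,f)$. Since $S(t)$ is positive, the form domain is closed under absolute values and $\En(|f|)\le\En(f)$ \cite[Sec.~1.3]{Dav}. Let $X_1$ be the Hilbert space of functions of mean zero in the form domain, with inner product $\En$. The inclusion $J:X_1\to X$ satisfies $JJ^*=L^+$. Put
\[
v_x=\sum_{j\ge1}\kappa_j\phi_j(x)\phi_j,\qquad R(x,y)=\En(v_x-v_y).
\]
Since $\int\En(v_x)\,dm=\sum_j\kappa_j$, we have $v_x\in X_1$ for almost every $x$. In a network, $R$ is the effective resistance. If $f$ lies in the form domain and has mean $\bar f$, then $f(x)=\bar f+\En(f,v_x)$ almost everywhere. We always use this representative.

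\begin{lemma}\label{lem:point}
There is a null set outside which the representative of $|f|$ equals the absolute value of the representative of $f$, simultaneously for all $f$ in the form domain.
\end{lemma}
\begin{proof}
Choose a null set that works for a countable set dense in the form norm. Let $f_n\to f$ in that norm, with $f_n$ in the countable set. Then $|f_n|$ converges to $|f|$ in $X$ and is bounded in the form norm, so it converges weakly in the form domain. Point evaluations are continuous linear functionals, and the identity passes to the limit.
\end{proof}

We discard this null set. An \emph{assignment} is a measurable map $\rho$ from $M$ onto a finite set $Z\subset M$ such that all fibers have positive measure and the vectors $v_z$, $z\in Z$, are distinct. We associate with it the operator
\begin{equation}\label{eq:D}
D_\rho:X_1\to X,\quad D_\rho f=f-f\circ\rho,\qquad
\|D_\rho\|_{\HS}^2=\int R(x,\rho(x))\,dm(x).
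\end{equation}

\begin{lemma}\label{lem:kron}
For an assignment $\rho$, the form $\hat\En(w)=\min\{\En(f):f|_Z=w\}$ is the energy of a network on $Z$. The clustered model with this network and with the fibers of $\rho$ as clusters satisfies $\sigma\hat L^+\pi=\hat J\hat J^*$, where $\hat Jf=(I-S_\infty)(f\circ\rho)$.
\end{lemma}
\begin{proof}
The restrictions $f|_Z$ form a vector lattice that contains the constants and separates points. Hence they fill $\mathbb R^Z$. The quadratic form $\hat\En$ vanishes exactly on the constants, and $\hat\En(|w|)\le\hat\En(w)$ by Lemma \ref{lem:point}. Taking $w=1_z-1_{z'}$ shows that its off-diagonal entries are nonpositive. It is therefore the energy of a connected network.

By the definition of $\hat\En$, restriction is a coisometry $Q$ from $X_1$ onto $(\mathbb R^Z/\mathbb R1,\hat\En)$. Let $\iota$ send a class in this quotient to its representative of mean zero. Then $\iota\iota^*=\hat L^+$ and $\hat J=\sigma\iota Q$, which gives the claim.
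\end{proof}

We call this the \emph{Kron model} of $\rho$. Its dynamic error is controlled by the static operator $D_\rho$. Convergence of resistance metrics is known to imply convergence of the associated processes \cite{Cro}; we need a quantitative estimate. The first inequality below is a variant of the Araki--Yamagami inequality \cite{AY}.

\begin{proposition}\label{prop:error}
The Kron model of an assignment $\rho$ satisfies
\[
\int_0^\infty\|E(t)\|_{\HS}^2\,dt\le\|D_\rho\|_{\HS}^2,
\qquad
\|E(t)\|\le\frac{3\|D_\rho\|}{2\sqrt t}\quad(t>0).
\]
Moreover, $|\sqrt{\kappa_j}-\sqrt{\hat\kappa_j}|\le\|D_\rho\|$ for all $j\ge1$, and $\sum_j(\sqrt{\kappa_j}-\sqrt{\hat\kappa_j})^2\le\|D_\rho\|_{\HS}^2$.
\end{proposition}
\begin{proof}
Put $D=J-\hat J=(I-S_\infty)D_\rho$. The last two claims are the Weyl and Mirsky inequalities for the singular values of $J$ and $\hat J$. Let $\varphi_t(a)=e^{-t/a}$, with $\varphi_t(0)=0$. Both semigroups act as the identity on constants, so Lemma \ref{lem:kron} gives
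\begin{equation}\label{eq:E}
E(t)=\varphi_t(JJ^*)-\varphi_t(\hat J\hat J^*).
\end{equation}

Let $(\psi_j)$ be an orthonormal eigenbasis of $\hat J\hat J^*$. Write $J^*\phi_i=\sqrt{a_i}f_i$ and $\hat J^*\psi_j=\sqrt{b_j}g_j$, where $a_i,b_j$ are the eigenvalues of $JJ^*,\hat J\hat J^*$ and each of the families $(f_i),(g_j)$ is orthonormal apart from zero vectors. From $JJ^*-\hat J\hat J^*=JD^*+D\hat J^*$ we get
\[
(a_i-b_j)\langle\phi_i,\psi_j\rangle=\sqrt{a_i}\,\langle Df_i,\psi_j\rangle+\sqrt{b_j}\,\langle\phi_i,Dg_j\rangle .
\]
Also $\int_0^\infty(\varphi_t(a)-\varphi_t(b))^2dt=(a-b)^2/(2(a+b))$ when $a+b>0$. The Cauchy--Schwarz inequality now yields
\begin{align*}
\int_0^\infty\|E(t)\|_{\HS}^2dt
&=\sum_{a_i+b_j>0}\frac{(a_i-b_j)^2}{2(a_i+b_j)}\langle\phi_i,\psi_j\rangle^2\\
&\le\frac12\sum_{i,j}\big(\langle Df_i,\psi_j\rangle^2+\langle\phi_i,Dg_j\rangle^2\big)\le\|D\|_{\HS}^2 .
\end{align*}

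For the operator norm, let $\chi(u)=e^{-1/u^2}$, with $\chi(0)=0$. Substituting $y=1/u$ gives
\[
\|\chi'\|_2^2=\int_{\mathbb R}4y^4e^{-2y^2}dy<1,\qquad
\|\chi''\|_2^2=\int_{\mathbb R}(4y^5-6y^3)^2e^{-2y^2}dy<5 .
\]
By Carlson's inequality, $\chi'(u)=\int e^{i\xi u}\omega(\xi)\,d\xi$ with $\|\omega\|_1\le(\|\chi'\|_2\|\chi''\|_2)^{1/2}<3/2$. Thus $\chi(u)=\int(i\xi)^{-1}(e^{i\xi u}-1)\omega(\xi)\,d\xi$. Bounded self-adjoint operators satisfy $\|e^{i\xi Y}-e^{i\xi\hat Y}\|\le|\xi|\|Y-\hat Y\|$, and hence $\|\chi(Y)-\chi(\hat Y)\|\le\frac32\|Y-\hat Y\|$. Apply this to
\[
Y=\frac1{\sqrt t}\begin{pmatrix}0&J\\J^*&0\end{pmatrix},\qquad
\hat Y=\frac1{\sqrt t}\begin{pmatrix}0&\hat J\\\hat J^*&0\end{pmatrix}.
\]
By \eqref{eq:E}, the upper left block of $\chi(Y)-\chi(\hat Y)$ is $E(t)$.
\end{proof}

\section{The Gramian}

For a partition with projection $\Pi$, define
\[
\varepsilon(\Pi)=\tr\big((I-\Pi)P_\infty(I-\Pi)\big).
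\]
When $B=C=I$ and $\hat A\pi=\pi A$, this is the squared $\mathcal H_2$-error \cite{ZZ}. In general it is a lower bound, by the following standard argument.

\begin{lemma}\label{lem:opt}
Let $B=C=I$. Every reduced system with output operator $\sigma$ has squared error at least $\varepsilon(\Pi)$. Moreover, $\opt_r=\frac12\sum_{j\ge r}\kappa_j$ for $r\ge1$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the range of $\hat C$. The squared error is at least $\int_0^\infty\|(I-P)S(t)\|_{\HS}^2dt$. This is infinite unless $P1=1$, in which case it equals $\tr((I-P)P_\infty)$. If $P1=1$ and $P$ has rank at most $r$, Ky Fan's principle bounds this trace below by $\frac12\sum_{j\ge r}\kappa_j$. Truncation to $\phi_0,\dots,\phi_{r-1}$ attains the bound.
\end{proof}

The same trace is a $k$-means cost. If $\bar v_a$ is the mean of $v_x$ over $M_a$, then
\begin{equation}\label{eq:kmeans}
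2\varepsilon(\Pi)=\|(I-\Pi)J\|_{\HS}^2=\sum_a\int_{M_a}\En(v_x-\bar v_a)\,dm(x).
\end{equation}

\begin{lemma}\label{lem:rep}
Every finite partition into sets of positive measure consists of the fibers of an assignment $\rho$ with $\|D_\rho\|_{\HS}^2\le4\varepsilon(\Pi)$.
\end{lemma}
\begin{proof}
Each $1_{M_a}$ is an almost everywhere limit of linear combinations of the $\phi_j$. So outside a null set, points in different clusters have different vectors $v_x$. Choose $z_a\in M_a$ outside this set such that $\En(v_{z_a}-\bar v_a)$ is at most the mean of $\En(v_x-\bar v_a)$ over $M_a$. Put $\rho=z_a$ on $M_a$. Then
\[
\int_{M_a}R(x,z_a)\,dm=\int_{M_a}\En(v_x-\bar v_a)\,dm+\hat m_a\En(v_{z_a}-\bar v_a)\le2\int_{M_a}\En(v_x-\bar v_a)\,dm .
\]
Sum over $a$ and use \eqref{eq:D} and \eqref{eq:kmeans}.
\end{proof}

This allows us to pass from networks to distributed parameter systems.

\begin{lemma}\label{lem:finite}
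For each $\eta>0$ there is a network, with inverse eigenvalues $\kappa_j^\eta$, such that each of its assignments $\rho_1$ yields an assignment $\rho$ of $M$ with the same number of fibers and
\[
\|D_\rho\|\le\|D_{\rho_1}\|+\eta,\qquad\|D_\rho\|_{\HS}\le\|D_{\rho_1}\|_{\HS}+\eta .
\]
Moreover, $\sum_j|\kappa_j^\eta-\kappa_j|\to0$ as $\eta\to0$.
\end{lemma}
\begin{proof}
Approximate $x\mapsto v_x$ in $L^2(M;X_1)$ by simple functions. By \eqref{eq:kmeans} and Lemma \ref{lem:rep}, there is an assignment $\rho_0$ with $\|D_{\rho_0}\|_{\HS}\le\eta$. Take the network of its Kron model and put $\rho=\rho_1\circ\rho_0$. Then $D_\rho=D_{\rho_0}+\sigma D_{\rho_1}Q$, where the isometry $\sigma$ and the coisometry $Q$ are those of $\rho_0$. This gives both inequalities. The last claim follows from Proposition \ref{prop:error} and the Cauchy--Schwarz inequality.
\end{proof}

It remains to find partitions with small $\varepsilon(\Pi)$. Although an individual $\Pi$ rarely commutes with $A$, there is a random partition whose mean projection does. For a spanning forest $F$ of a network, let $|F|$ be its number of trees and $\Pi_F$ the projection of the partition into trees. Give $F$ the weight
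\[
w(F)=\prod_{\{x,y\}\in F}c_{xy}\prod_{T\text{ a tree of }F}m(T).
\]
We use the matrix-forest theorem in the following form.

\begin{theorem}[\cite{CS,AG}; see {\cite[Eq.~(20)]{PABT}}]\label{thm:forest}
For every network and every $q>0$,
\[
\sum_Fq^{|F|}w(F)=\det(q\mathsf M+\mathsf L),\qquad
\sum_Fq^{|F|}w(F)\,\Pi_F=\det(q\mathsf M+\mathsf L)\;q(q+L)^{-1}.
\]
\end{theorem}

Let $e_k$ be the $k$th elementary symmetric polynomial in $\kappa_1,\kappa_2,\dots$, with $e_0=1$. The ratio $e_k/e_{k-1}$ also governs volume sampling of matrix columns, and we estimate it as in \cite{GS}.

\begin{proposition}\label{prop:average}
In a network with at least $k$ nodes, draw a forest with exactly $k$ trees with probability proportional to $w(F)$. Then for $1\le r\le k$,
\[
\Ex\,\varepsilon(\Pi_F)=\frac k2\,\frac{e_k}{e_{k-1}}\le\frac{k}{k-r+1}\,\opt_r .
\]
\end{proposition}
\begin{proof}
Put $p(q)=\prod_j(1+q\kappa_j)=\sum_ke_kq^k$. Then $\det(q\mathsf M+\mathsf L)=c\,qp(q)$ for a constant $c>0$. Theorem \ref{thm:forest} gives
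\[
\sum_Fq^{|F|}w(F)\tr\big((I-\Pi_F)L^+\big)=c\,qp(q)\sum_{j\ge1}\frac{\kappa_j}{1+q\kappa_j}=c\,qp'(q).
\]
The coefficient of $q^k$ is $c\,ke_k$, while the forests with $k$ trees have total weight $c\,e_{k-1}$. This proves the equality. Every set of $k$ positive integers has at least $k-r+1$ elements $j\ge r$. Hence $(k-r+1)e_k\le e_{k-1}\sum_{j\ge r}\kappa_j$, and Lemma \ref{lem:opt} gives the inequality.
\end{proof}

\section{Model Reduction and Error Estimates}

We first remove the commutativity assumption from the error formula.

\begin{theorem}\label{thm:any}
Let $\Sigma$ be a diffusion system with trace class Gramian and $B=C=I$. For every finite partition of $M$ into sets of positive measure there are conductances such that the clustered model satisfies
\[
\varepsilon(\Pi)\le\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2\le4\,\varepsilon(\Pi).
\]
For arbitrary bounded $B$ and $C$, the same model has squared error at most $4\|B\|^2\|C\|^2\varepsilon(\Pi)$.
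\end{theorem}
\begin{proof}
Take the Kron model of the assignment in Lemma \ref{lem:rep}, and apply Proposition \ref{prop:error} and Lemma \ref{lem:opt}. For the last claim use $\|CE(t)B\|_{\HS}\le\|C\|\|E(t)\|_{\HS}\|B\|$.
\end{proof}

Our main $\mathcal H_2$ result compares clustering with all other reductions.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a diffusion system with trace class Gramian and $B=C=I$. For $1\le r\le k$,
\[
\opt_k\le\clu_k\le\frac{4k}{k-r+1}\,\opt_r .
\]
In particular $\clu_{2r}\le8\,\opt_r$. For a network, the upper bound is met by a model whose clusters are connected.
\end{theorem}
\begin{proof}
The first inequality holds by definition. For a network with at least $k$ nodes, Proposition \ref{prop:average} and Lemma \ref{lem:rep} give an assignment whose fibers are the $k$ trees of a forest and for which
\[
\|D_\rho\|_{\HS}^2\le\frac{2k}{k-r+1}\sum_{j\ge r}\kappa_j .
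\]
For a smaller network take the identity assignment. By Lemma \ref{lem:finite}, a general system has assignments with at most $k$ fibers that satisfy this bound up to an arbitrarily small excess. Now apply Proposition \ref{prop:error} and Lemma \ref{lem:opt}.
\end{proof}

The extra clusters are needed for a constant factor.

\begin{proposition}
For all $1\le r\le k$, the supremum of $\clu_k/\opt_r$ over networks with more than $k$ nodes is at least $k/(12(k-r+1))$.
\end{proposition}
\begin{proof}
Put $g=2(k-r+1)$. If $g>r$ then $k/(k-r+1)<3$. In this case large complete graphs with unit weights suffice, since for them $\opt_k/\opt_r\to1$.

Let $g\le r$, so that $k\le3r/2$. Take $g$ stars with $r$ leaves in total, the $i$th having $d_i\ge r/(2g)$ leaves. Give the centers mass $1$, the leaves mass $\mu$ and the edges conductance $1$. Join the centers in a path with conductances $1/\mu$. As $\mu\to\infty$, $r$ eigenvalues tend to zero and the others tend to $d_1,\dots,d_g$. Thus $2\opt_r\le2g^2/r+o(1)$.

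A cluster containing $x$ and $y$ contributes at least $R(x,y)m_xm_y/(m_x+m_y)$ to \eqref{eq:kmeans}. This tends to infinity unless $x,y$ are a center and one of its leaves, in which case it tends to $1$. A partition of bounded cost into at most $k$ clusters therefore contains at least $r+g-k>g/2$ such pairs. So $2\clu_k\ge g/2$ for large $\mu$, and the supremum is at least $r/(4g)\ge k/(12(k-r+1))$.
\end{proof}

\subsection{One Clustering for All Inputs and Outputs}

When there are few inputs, a bound on $E(t)$ in operator norm is more informative. The relevant count is
\[
\nu(\tau)=\tr(I-\tau A)^{-1}=\sum_{j\ge0}\frac1{1+\tau\lambda_j}.
\]
Avena and Gaudilli\`ere \cite{AG} showed that, on average over a random forest, its roots are reached quickly from each starting point. We need one set that works for all starting points, and obtain it by iterating their construction.

\begin{lemma}\label{lem:hit}
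For every network and $\tau>0$ there is a set $Z$ with $|Z|\le2\nu(\tau)$ that the walk reaches in mean time at most $8\tau$ from every node.
\end{lemma}
\begin{proof}
For $U\subseteq M$ let $L_U$ be the principal submatrix of $L$. For $U\ne M$ let $G_U$ be its inverse, extended by zero. Then $(G_U1)(x)$ is the mean exit time from $U$. Given $U\subseteq M$ and $q>0$, we have
\[
\det(q+L_U)=\sum_{Z\subseteq U}q^{|Z|}\det L_{U\setminus Z}.
\]
Draw $Z$ with probability proportional to its term. Differentiation in $q$ gives $\Ex|Z|=\tr q(q+L_U)^{-1}$. Differentiation in the matrix entries gives $\adj(q+L_U)=\sum_Zq^{|Z|}\adj L_{U\setminus Z}$, with adjugates extended by zero. The only singular matrix that can occur is $L$ itself, and its adjugate is nonnegative. So $\Ex G_{U\setminus Z}\le(q+L_U)^{-1}$ entrywise, and
\begin{equation}\label{eq:exit}
\Ex\,(G_{U\setminus Z}1)(x)\le1/q .
\end{equation}

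Start with $U_0=M$. At stage $i$ draw $Z_i\subseteq U_i$ in this way with $q_i=2^i/\tau$, and put
\[
U_{i+1}=\{x:(G_{U_i\setminus Z_i}1)(x)>4/q_i\}\subseteq U_i .
\]
By \eqref{eq:exit} and Markov's inequality, $\mathbb P(x\in U_i)\le4^{-i}$. In particular $U_i$ is eventually empty, almost surely. Each diagonal entry of $(q_i+L_{U_i})^{-1}$ is at most the corresponding entry of $(q_0+L)^{-1}$. Hence $\Ex|Z_i|\le2^i4^{-i}\nu(\tau)$, and for some terminating outcome the union $Z=\bigcup_iZ_i$ has at most $2\nu(\tau)$ elements.

Let $\theta_i$ be the largest mean hitting time of $Z$ from a node outside $U_i$, with $\theta_0=0$. From a node of $U_i\setminus U_{i+1}$, the walk reaches $Z_i$ or leaves $U_i$ in mean time at most $4/q_i$. Thus $\theta_{i+1}\le\theta_i+4/q_i$, and $\sum_i4/q_i=8\tau$.
\end{proof}

To assign each node to a single point of $Z$ without a logarithmic loss, we use the theorem of Marcus, Spielman and Srivastava.

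\begin{theorem}[{\cite[Theorem 1.4]{MSS}}]\label{thm:mss}
Let $\xi_1,\dots,\xi_n$ be independent, finitely supported random vectors in a finite-dimensional Hilbert space, with $\sum_i\Ex\,\xi_i\xi_i^*=I$ and $\Ex\|\xi_i\|^2\le\delta$. Then $\|\sum_i\xi_i\xi_i^*\|\le(1+\sqrt\delta)^2$ with positive probability.
\end{theorem}

By adding short deterministic vectors, one may weaken the first hypothesis to $\sum_i\Ex\,\xi_i\xi_i^*\le I$.

\begin{theorem}\label{thm:uniform}
Let $\Sigma$ be a diffusion system with trace class Gramian and let $\tau>0$. There is a clustered model with $k\le4\nu(\tau)$ clusters, independent of $B$ and $C$, such that
\[
\|S(t)-\sigma\hat S(t)\pi\|\le13\sqrt{\tau/t}\quad(t>0),\qquad
|\lambda_j^{-1/2}-\hat\lambda_j^{-1/2}|\le9\sqrt\tau\quad(1\le j<k).
\]
\end{theorem}
\begin{proof}
First consider a network. Take $Z$ from Lemma \ref{lem:hit}, and put $\theta=8\tau$ and $G=G_{M\setminus Z}$. The operator $G$ is self-adjoint and entrywise nonnegative with $G1\le\theta$, so $\|G\|\le\theta$. Independently for each $x$, let $\rho(x)$ be the point where a walk from $x$ first meets $Z$. For $f\in X_1$, the function $u(x)=\Ex f(\rho(x))$ is the harmonic extension of $f|_Z$. Hence
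\begin{equation}\label{eq:mean}
\En(f)=\En(u)+\En(f-u),\qquad\|f-u\|^2\le\theta\,\En(f-u).
\end{equation}
The variance $V(x)=\Ex f(\rho(x))^2-u(x)^2$ vanishes on $Z$. Off $Z$ it satisfies $LV=\Gamma$, where $\Gamma(x)=m_x^{-1}\sum_yc_{xy}(u(y)-u(x))^2$. Therefore
\begin{equation}\label{eq:var}
\sum_xm_xV(x)=\langle G1,\Gamma\rangle\le2\theta\,\En(u).
\end{equation}

Put $\xi_x=\sqrt{m_x}\,(v_{\rho(x)}-\Ex v_{\rho(x)})\in X_1$, so that
\[
\En(f,\xi_x)=\En(u,\xi_x)=\sqrt{m_x}\,\big(f(\rho(x))-u(x)\big).
\]
By \eqref{eq:var}, $\sum_x\Ex\,\xi_x\xi_x^*\le2\theta I$ on $X_1$. All $\xi_x$ lie in the span of the $v_z$, $z\in Z$, so this sum has trace at most $2\theta|Z|$. Consequently at most $|Z|$ nodes have $\Ex\,\En(\xi_x)>2\theta$. For these nodes redefine $\rho(x)=x$.

For the remaining nodes, Theorem \ref{thm:mss} with $\delta=1$, applied to $\xi_x/\sqrt{2\theta}$, gives an outcome with $\sum\xi_x\xi_x^*\le8\theta I$. The resulting assignment has at most $2|Z|\le4\nu(\tau)$ fibers. By \eqref{eq:mean},
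\[
\|f-f\circ\rho\|\le\sqrt{\theta\,\En(f-u)}+\sqrt{8\theta\,\En(u)}\le\sqrt{9\theta\,\En(f)} .
\]
Thus $\|D_\rho\|^2\le72\tau$.

For a general system, apply this to the network of Lemma \ref{lem:finite}, whose count tends to $\nu(\tau)$ as $\eta\to0$. The number of fibers is an integer, so for small $\eta$ we obtain at most $4\nu(\tau)$ fibers and $\|D_\rho\|^2\le73\tau$. Proposition \ref{prop:error} completes the proof.
\end{proof}

If $\tau=r^{-1}\sum_{j\ge r}\kappa_j$ is positive, then $\nu(\tau)\le2r$, so the model has at most $8r$ clusters. When $\lambda_j\asymp j^\alpha$ with $\alpha>1$, it follows that $k$ clusters achieve $\sup_tt\|E(t)\|^2=O(1/\lambda_k)$. No model of order $k$ has a better rate, since every operator of rank at most $k$ is at distance at least $e^{-\lambda_kt}$ from $S(t)$.

\begin{corollary}\label{cor:h2}
For every Hilbert--Schmidt $B$ and bounded $C$, the model of Theorem \ref{thm:uniform} satisfies
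\[
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2\le338\,\tau\Big(1+\log\Big(1+\frac1{\tau\lambda_1}\Big)\Big)\|B\|_{\HS}^2\|C\|^2 .
\]
\end{corollary}
\begin{proof}
Put $t_0=169\tau$ and $b=2\kappa_1+t_0$, so that $b\ge\max(\kappa_1,\hat\kappa_1)$. By \eqref{eq:E}, $E(t)$ is a difference of two nonnegative operators of norm at most $e^{-t/b}$. Hence $\|E(t)\|^2\le\min(t_0/t,e^{-2t/b})$. Splitting the integral at $t_0$ and $b^2/t_0$ gives $\int_0^\infty\|E(t)\|^2dt\le2t_0(1+\log(b/t_0))$, and $b/t_0\le1+\kappa_1/\tau$.
\end{proof}

\subsection{The Necessary Number of Clusters}

A fast mode contributes about $1/(\tau\lambda_j)$ to $\nu(\tau)$, although modal truncation would simply discard it. We now show that clustering cannot in general avoid this cost.

\begin{theorem}\label{thm:lower}
Let $\gamma=10^{-4}$. For every $\lambda\ge1$ and integer $d\ge1/\gamma$ there are an integer $N$ and a network with at most $2N$ nodes with the following properties. At most $5N/d$ eigenvalues lie below $\lambda/2$, and every clustered model satisfying
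\begin{equation}\label{eq:res}
\|(s+L)^{-1}-\sigma(s+\hat L)^{-1}\pi\|\le s^{-1/2}\qquad(s>0)
\end{equation}
has at least $\gamma N/(400\lambda)$ clusters.
\end{theorem}

The proof places very large masses on some nodes. An accurate model must then reproduce the Kron reduction onto these nodes. In a graph that is locally a tree, this limits the current through almost every other cluster, and hence its mass.

\begin{proof}
\emph{Step 1: the network.} Choose an integer $\ell\ge1$ with $(\lambda/(\lambda+\gamma))^\ell\le\gamma^2$. Take a finite connected covering graph of the complete graph on $d+2$ vertices with girth greater than $4\ell+5$. It exists because free groups are residually finite. The nodes above one fixed vertex form the set $\cT$ of terminals. The others form the set $\cI$ of inner nodes, and we put $N=|\cI|=(d+1)|\cT|$.

Each inner node has $d$ inner neighbors and one terminal neighbor. Give edges between inner nodes conductance $\lambda/d$, and the other edges conductance $\gamma$. Inner nodes have mass $1$ and terminals have mass $\mu$. We show that every sufficiently large $\mu$ works.

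We have $L_{\cI}=\gamma I+\lambda(I-W)$, where $W$ is symmetric and stochastic with $\tr W^2=N/d$. So $L_{\cI}\ge\gamma$, and $L_{\cI}$ has at most $4N/d$ eigenvalues below $\lambda/2$. By interlacing, $L$ has at most $4N/d+|\cT|\le5N/d$.

Let $w_x$ be the distribution of the first terminal met by the walk from $x\in\cI$, and let $H$ be the matrix with these rows. The walk meets a terminal on its first step with probability at most $\gamma$. There are no $4$-cycles, so an inner step lands next to a given terminal with probability at most $1/d$. The number of inner steps is geometric and independent of their directions. Thus $w_x(a)\le\gamma+1/d$, and
\begin{equation}\label{eq:H}
\|H\|_{\HS}^2\le2\gamma N .
\end{equation}
Let $\mathsf K$ be the Schur complement of $\mathsf L$ onto $\cT$. It satisfies $0\le\mathsf K\le\zeta I$, where $\zeta=\gamma(d+1)$, and its conductances are $c^{\cT}_{ab}=\gamma\sum_{x\sim a}w_x(b)$.

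Write $c^{\cT}=c'+c''$, where $c'$ counts the walks with fewer than $\ell$ inner steps. Call an ordered pair $a\ne b$ of terminals \emph{good} if $c'_{ab}>c''_{ab}$, and \emph{bad} otherwise. By the choice of $\ell$,
\begin{equation}\label{eq:bad}
\sum_{(a,b)\text{ bad}}c^{\cT}_{ab}\le2\sum_{a\neq b}c''_{ab}\le2\gamma^3N .
\end{equation}

\emph{Step 2: a separator estimate.} Let $w$ be a probability vector on $\cT$ such that the good pairs have $w\otimes w$-measure at least $0.99$. We claim that
\begin{equation}\label{eq:sep}
\beta\,w(a)w(b)\le2c^{\cT}_{ab}\text{ for all good pairs}\quad\Longrightarrow\quad\beta\le100\lambda .
\end{equation}
Diagonal pairs are not good, so every $w(a)\le0.1$. For some terminal $a_0$, the set of its good partners has weight at least $0.99$. Restrict $w$ to this set, which lies within distance $\ell+1$ of $a_0$.

The ball of radius $2\ell+2$ about $a_0$ is a tree. It has a node $z$ whose removal leaves components of weight at most $1/2$ each, and their total weight is at least $0.89$. Some union of components has weight in $[1/4,1/2]$. We obtain sets $\cT_1,\cT_2$ of partners of $a_0$, separated by $z$, with weights at least $0.25$ and $0.39$. The good pairs in $\cT_1\times\cT_2$ then have measure at least $0.08$, so
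\[
0.08\,\beta\le4\sum_{a\in\cT_1,\,b\in\cT_2}c'_{ab}.
\]
Every walk counted on the right stays in the ball and passes through $z$. If $z$ is a terminal there is no such walk. Otherwise the sum is at most $\gamma\sum_{x\in\cI}\mathbb P_x(\text{the walk meets $z$ before }\cT)$. This is the effective conductance between $z$ and $\cT$, which is at most $\lambda+\gamma\le2\lambda$. This proves \eqref{eq:sep}.

\emph{Step 3: what an accurate model must reproduce.} Fix the graph, let $\mu\to\infty$, and consider any clustered models satisfying \eqref{eq:res}. All $o(1)$ terms below are uniform in the model.

If two terminals $a,b$ share a cluster, then $f=1_a-1_b$ has $\pi f=0$ and $\|Lf\|=o(\|f\|)$. This contradicts \eqref{eq:res} at $s=1/4$. So we may identify $\cT$ with a set of clusters. Let $\cO$ be the set of remaining clusters, and write $[x]$ for the cluster of $x$.

For a cluster $p$ and $s\ge0$, put $\hat w^s_p(a)=\Ex_p[e^{-sT};\text{ the first terminal met is }a]$, where $T$ is the hitting time of $\cT$ for the reduced walk. Write $\hat w_p=\hat w_p^0$. Let $\hat{\mathsf K}$ be the Schur complement of $\hat{\mathsf L}$ onto $\cT$, with conductances $\hat c^{\cT}_{ab}$. By the resolvent identity, the Schur complement of $s\hat{\mathsf M}+\hat{\mathsf L}$ onto $\cT$ is
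\begin{equation}\label{eq:schur}
\hat{\mathsf K}_s=s\hat{\mathsf M}_{\cT}+\hat{\mathsf K}+s\sum_{p\in\cO}\hat m_p\,\hat w_p(\hat w_p^s)^\top .
\end{equation}
Its off-diagonal entries are nonpositive, and $\hat{\mathsf K}_s\ge s\mu I$. Block inversion shows that the integral kernel of $\sigma(s+\hat L)^{-1}\pi$ at $(x,y)$ is
\begin{equation}\label{eq:kernel}
(s\hat{\mathsf M}_{\cO}+\hat{\mathsf L}_{\cO})^{-1}([x],[y])+(\hat w^s_{[x]})^\top\hat{\mathsf K}_s^{-1}\hat w^s_{[y]},
\end{equation}
where the first term is zero unless both clusters lie in $\cO$. The same formulas hold for the full network, with $\cI$ in place of $\cO$.

Take $s=\gamma$ and compress \eqref{eq:res} to $\cI\times\cI$. The second term of \eqref{eq:kernel} is $o(1)$, so
\[
\|(\gamma+\hat L_{\cO})^{-1}\|\le\frac1{2\gamma}+\gamma^{-1/2}+o(1)\le\frac2{3\gamma}.
\]
Hence $\hat L_{\cO}\ge\gamma/2$. Since $0\le\hat w^s_p\le\hat w_p$, it follows for all $s>0$ that
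\begin{equation}\label{eq:defect}
\sum_{p\in\cO}\hat m_p\|\hat w_p-\hat w_p^s\|_1=s\langle1,(s+\hat L_{\cO})^{-1}1\rangle\le2sN/\gamma .
\end{equation}

Next take $s=\zeta/\mu$. By \eqref{eq:schur}, $\hat{\mathsf K}_s=\zeta I+\hat{\mathsf K}+o(1)$, and likewise for the full network. In orthonormal coordinates, the $\cT\times\cT$ block of a kernel is multiplied by $\mu$ and the $\cI\times\cT$ block by $\sqrt\mu$. The first of these blocks in \eqref{eq:res} gives $(\zeta+\hat{\mathsf K})^{-1}\to(\zeta+\mathsf K)^{-1}$, and therefore
\begin{equation}\label{eq:conv}
\hat c^{\cT}_{ab}=c^{\cT}_{ab}+o(1).
\end{equation}
Let $\hat H$ have rows $\hat w_{[x]}$, $x\in\cI$. The second block, together with \eqref{eq:defect}, gives $\|(H-\hat H)(\zeta+\mathsf K)^{-1}\|\le\zeta^{-1/2}+o(1)$. Hence $\|H-\hat H\|_{\HS}\le2\sqrt{\zeta|\cT|}+o(1)=2\sqrt{\gamma N}+o(1)$. By \eqref{eq:H}, for large $\mu$,
\begin{equation}\label{eq:diag}
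\sum_{x\in\cI}\|\hat w_{[x]}\|_2^2\le12\gamma N .
\end{equation}

\emph{Step 4: counting clusters.} The sign of the off-diagonal entries in \eqref{eq:schur} gives
\[
s\sum_{p\in\cO}\hat m_p\hat w_p(a)\hat w_p^s(b)\le\hat c^{\cT}_{ab}\qquad(a\ne b).
\]
Take $s=\gamma^2$ and sum over the bad pairs. By \eqref{eq:bad}, \eqref{eq:defect} and \eqref{eq:conv},
\[
\sum_{x\in\cI}(\hat w_{[x]}\otimes\hat w_{[x]})(\text{bad pairs})\le2\gamma N+2\gamma N+o(1)\le5\gamma N .
\]
Here nodes in terminal clusters contribute zero, because for them $\hat w_{[x]}$ is a point mass. Adding \eqref{eq:diag}, we see that the pairs that are not good have measure at most $17\gamma$ on average over $x\in\cI$. By Markov's inequality, at least $N/2$ inner nodes lie in clusters $p$ for which $\hat w_p\otimes\hat w_p$ gives the good pairs measure at least $0.99$. These clusters belong to $\cO$.

Let $p$ be such a cluster and let $\beta$ be its effective conductance to $\cT$. From $\hat L_{\cO}\ge\gamma/2$ we get $\beta\ge\gamma\hat m_p/2$. After Kron reduction onto $\cT\cup\{p\}$, the edge from $p$ to $a$ has conductance $\beta\hat w_p(a)$. Eliminating $p$ then shows that $\beta\hat w_p(a)\hat w_p(b)\le\hat c^{\cT}_{ab}$. For good pairs $c^{\cT}_{ab}>0$, so \eqref{eq:conv} gives $\hat c^{\cT}_{ab}\le2c^{\cT}_{ab}$ for large $\mu$. By \eqref{eq:sep}, $\hat m_p\le200\lambda/\gamma$. Covering $N/2$ inner nodes thus takes at least $\gamma N/(400\lambda)$ clusters.
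\end{proof}

\begin{corollary}
Let $h:[0,\infty)\to[0,\infty)$ be bounded, with $uh(u)\to0$ as $u\to\infty$, and let $C_0>0$. There are a network and $\tau>0$ such that no clustered model with at most $C_0\sum_jh(\tau\lambda_j)$ clusters satisfies $\|E(t)\|\le C_0\sqrt{\tau/t}$ for all $t>0$.
\end{corollary}
\begin{proof}
Take $\tau=1/(4C_0^2)$. The bound on $E(t)$ then implies \eqref{eq:res} by Laplace transformation. For the network of Theorem \ref{thm:lower} with $d\ge\lambda^2$,
\[
\frac\lambda N\sum_jh(\tau\lambda_j)\le\frac5\lambda\sup h+2\lambda\sup_{u\ge\tau\lambda/2}h(u).
\]
For large $\lambda$ this is less than $\gamma/(400C_0)$.
\end{proof}

In particular, neither $\tr(I-\tau A)^{-p}$ with $p>1$ nor the heat trace $\tr S(\tau)$ can replace $\nu(\tau)$ in Theorem \ref{thm:uniform}, whatever the constants.

\subsection{Worked Example for the Heat Equation}

Consider the insulated bar treated in \cite{ZZ}, where $A$ is the Neumann Laplacian on $[0,1]$ and $B=C=I$. Here $R(x,y)=|x-y|$. Divide the bar into $k$ equal intervals and assign each to its midpoint. The Kron model is a path with masses $1/k$ and conductances $k$, which is the usual finite volume scheme. Equations \eqref{eq:kmeans} and \eqref{eq:D} give
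\[
\frac1{12k}=\varepsilon(\Pi)\le\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2\le\int_0^1|x-\rho(x)|\,dx=\frac1{4k}.
\]
For comparison, $\opt_k=\frac12\sum_{j\ge k}(\pi j)^{-2}\sim1/(2\pi^2k)$, where $\pi$ denotes the number.

The choice of conductances matters. Replace the bar by a path of $N$ nodes with masses $1/N$ and conductances $N$, where $k$ divides $N$. The customary projected generator $\pi A\sigma$ has conductance $N$ between neighboring clusters. As $N\to\infty$ with $k$ fixed, all its transients disappear and its squared error tends to $\tr P_\infty=1/12$, regardless of $k$.

\subsection{A Computational Perspective}

For a network, an $\mathcal H_2$ guarantee can be obtained without eigenvectors or Lyapunov equations:
\begin{enumerate}
\item Choose a time scale $\tau$.
\item Draw a forest with probability proportional to $\tau^{-|F|}w(F)$, using Wilson's algorithm with killing rate $1/\tau$ \cite{AG,PABT}.
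\item Take the trees as clusters and add up the masses in each.
\item Obtain the conductances from the Schur complement of $\mathsf L$ onto the roots.
\end{enumerate}
Given the trees, each root is distributed in proportion to mass. So Theorem \ref{thm:forest}, Proposition \ref{prop:error} and the computation in Lemma \ref{lem:rep} give, for $B=C=I$,
\[
\Ex|F|=\nu(\tau),\qquad\Ex\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2\le4\,\Ex\,\varepsilon(\Pi_F)=2\tau(\nu(\tau)-1).
\]
For $\tau=r^{-1}\sum_{j\ge r}\kappa_j>0$ these quantities are at most $2r$ and $8\opt_r$. If instead $k$ is prescribed, \eqref{eq:kmeans} and Theorem \ref{thm:any} turn any $\alpha$-approximation for weighted Euclidean $k$-means into a model with squared error at most $4\alpha\,\clu_k$. The proof of Theorem \ref{thm:uniform} gives no polynomial time algorithm, because it relies on Theorem \ref{thm:mss}.

\section{Discussion and Conclusion}

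For self-adjoint diffusion systems with trace class Gramian and identity input and output operators, the Gramian formula determines the best error on any partition to within a factor two. Clustering also comes within a universal factor of the optimal reduction once the order is doubled. In operator norm, a constant multiple of $\tr(I-\tau A)^{-1}$ clusters is sufficient, and no faster decaying function of the spectrum gives a sufficient count.

The comparison in Theorem \ref{thm:main} cannot hold for every input operator. If the bar is driven through $\phi_1$ alone, a model of order one is exact, while no finite clustering is. For general $B$ and $C$ our results are the upper bounds of Theorem \ref{thm:any} and Corollary \ref{cor:h2}, and we do not know whether the logarithm in the latter is needed.

The trace class assumption admits networks of any size and geometry. It excludes the continuum heat equation in two or more dimensions, where with $B=C=I$ every finite-dimensional model has infinite $\mathcal H_2$-error. Finally, Kron models may be dense, and directed networks are not covered. Sparse reduced networks and an efficient construction for Theorem \ref{thm:uniform} remain to be studied.

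\end{document}
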